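\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fam}{fam}
\DeclareMathOperator{\des}{des}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Rand}{Rand}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The Power of Randomization in Causal Structure Learning\\ with Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observational data determine a causal DAG only up to its Markov equivalence class (MEC), and the remaining edges must be oriented by experiments. We determine how much can be saved by choosing adaptive single-node interventions at random. Over MECs with $n$ nodes and undirected cliques of size at most $\omega$, the largest ratio between the optimal deterministic and the optimal randomized number of interventions is
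\[
\Theta\Bigl(\min\Bigl\{\omega,\ \sqrt{\log n/\log\log n}\Bigr\}\Bigr).
\]
Thus no deterministic method, whatever its running time, stays within a constant factor of the best policy. We give a randomized method that does, on every MEC and in polynomial time. It never errs, and its guarantee holds even against policies that may err with probability $1/3$. Both results rest on a new lower bound, the \emph{fractional search depth}. Together with the universal lower bound of Porwal, Srivastava and Sinha, it determines the randomized cost of every MEC up to a constant factor.
\end{abstract}

\section{Introduction}

A causal Bayesian network records direct causal relationships as the edges of a directed acyclic graph (DAG). Under the usual assumptions, observation alone identifies the Markov equivalence class (MEC) of this DAG. To find the true member of the class one performs \emph{interventions}, and each of these is an experiment with a real cost. The basic question is therefore how few interventions suffice for a given MEC, and how to choose them. We study it for single-node interventions, chosen adaptively, in causally sufficient models with noiseless outcomes.

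Porwal, Srivastava and Sinha~\cite{PSS}, improving on Squires et al.~\cite{Squires}, proved a \emph{universal} lower bound. Suppose that the undirected part of the essential graph has $n$ nodes and $r$ maximal cliques, and put $q=n-r$. Then every DAG in the class needs at least $q/2$ interventions, and $q$ suffice for an experimenter who has guessed the DAG correctly. An experimenter who must search for the DAG may need many more. Those authors asked for intervention designs that come close to their bound. Choo, Shiragur and Bhattacharyya~\cite{CSB} gave a deterministic policy that comes within a factor $O(\log n)$. This factor is unavoidable on a path, but on other MECs the best policy does far better.

\paragraph{Randomized Policies}
The true DAG does not change when the experimenter tosses a coin, so nothing prevents her from choosing targets at random. The natural benchmark for an MEC is then the smallest expected number of interventions that a policy can guarantee for every DAG in it. On the complete graph, randomization lowers the cost from $n-1$ to about $2n/3$~\cite{Eberhardt}, and by~\cite{CSB} it never saves more than a factor $O(\log n)$. As far as we know, it was open whether the saving is bounded by a constant. It was also open whether an efficient policy can come within a constant factor of the randomized benchmark. We answer both questions.

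\subsection{Our Contributions and Organization of the Paper}

Write $\Det$ and $\Rand$ for the optimal deterministic and randomized costs of an MEC, and $\omega$ for the size of its largest undirected clique.

In Section~\ref{sec:lower} we define the fractional search depth $\lambda$, which is the value of a linear program, and prove that
\[
\Rand=\Theta(q+\lambda)\qquad\text{for every MEC}
\]
(Theorems~\ref{thm:lower} and~\ref{thm:tight}). In particular, a design within a constant factor of the universal lower bound exists exactly when $\lambda=O(q)$. Allowing error probability $1/3$ changes the optimal cost by only a constant factor. We then give a policy that runs in expected polynomial time, always finds the true DAG, and uses $O(\Rand)$ interventions in expectation (Theorem~\ref{thm:alg}).

In Section~\ref{sec:power} we show that every MEC satisfies
\[
\Det\le O\Bigl(\min\Bigl\{\omega,\sqrt{\log n/\log\log n}\Bigr\}\Bigr)\cdot\Rand ,
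\]
and that this is tight for all $n$ and $\omega$ (Theorem~\ref{thm:power}). On the extremal MECs, a randomized policy meets the universal lower bound up to a constant, while every deterministic policy needs at least $q^2$ interventions. So the guarantee of Theorem~\ref{thm:alg} could not be obtained even by computing an optimal deterministic policy exactly.

Proofs of some standard facts are collected in the appendix.

\subsection{Related Work}

We rely on the theory of interventional Markov equivalence of Hauser and B\"uhlmann~\cite{HB12,HB14}. The cost of verifying a given DAG was characterized exactly in~\cite{CSB}. When the essential graph is a tree, our problem is search for a hidden vertex. There an optimal deterministic policy comes from vertex ranking~\cite{Schaffer}, and Greenewald et al.~\cite{Greenewald} gave a $2$-approximation for the Bayesian version. For interventions on arbitrarily many nodes at once, Hu, Li and Vetta~\cite{HLV} showed that randomization reduces the worst-case cost from $\Theta(\log n)$ to $O(\log\log n)$; see~\cite{Shanmugam} for interventions of bounded size. That saving already appears on the complete graph, where single-node policies gain only a constant.

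Several of our tools have precedents. Balanced clique separators are due to Gilbert, Rose and Edenbrandt~\cite{GRE} and were applied to this problem in~\cite{CSB}. Random interventions inside such a clique were used by Shiragur, Zhang and Uhler~\cite{SZU}. Restricting a search to subproblems with a small boundary is the idea behind Steiner-closed and $k$-cut search trees~\cite{Bose,BK}. Subproblems given by the common neighbors of a clique occur in the counting algorithm of Wien\"obst, Bannach and Li\'skiewicz~\cite{WBL}.

\section{Preliminaries}

\paragraph{Graphs}
We identify a vertex set with the subgraph it induces. The set of vertices outside $C$ with a neighbor in $C$ is $N(C)$. Cliques may be empty. For a chordal graph $G$, let $\omega(G)$ be its clique number, and let $q(G)$ be its number of vertices minus its number of maximal cliques.

An \emph{orientation} of $G$ is a DAG with skeleton $G$ and no v-structures. Given an orientation, $\pa(v)$ is the parent set of $v$, the \emph{family} $\fam(v)=\pa(v)\cup\{v\}$ is a clique, and $\des(v)$ consists of $v$ and its descendants. A set is \emph{ancestral} if it contains the parents of all its members. Every clique is linearly ordered by the orientation. We call $v$ \emph{inner} if $\fam(v)$ is not a maximal clique.

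\begin{fact}\label{fact}
Let $G$ be chordal.
\begin{enumerate}
\item[(a)] Every clique, in every order, is the beginning of a topological ordering of some orientation \textup{(\cite{RTL}; see also~\cite{HB14})}.
\item[(b)] Every orientation has exactly $q(G)$ inner vertices and has an ancestral maximal clique. Also $\omega(G)\le q(G)+1$ \textup{\cite{PSS}}.
\item[(c)] Every orientation has at least $q(G)/2$ disjoint edges $a\to b$ with $\pa(b)=\fam(a)$ \textup{\cite{PSS}}.
\end{enumerate}
\end{fact}
Part (c) is obtained by pairing consecutive vertices in the blocks of a clique-block shared-parents ordering, whose existence is the main technical result of~\cite{PSS}.

\paragraph{Interventions}
The undirected edges of an essential graph form a chordal graph $G$, and the DAGs in the MEC correspond to the orientations of $G$~\cite{HB12,HB14}. We therefore work with $G$ alone, and write $n$ for its number of vertices. A single-node intervention, or \emph{query}, at $v$ reveals $\pa(v)$. After a set $I$ of queries, direct those edges on which all orientations consistent with the answers agree. The result is the $I$-essential graph. It is a chain graph with no induced subgraph $a\to b-c$, and it is computable in polynomial time~\cite{HB12}. Its chain components, other than the queried vertices, will be called \emph{regions}. A region is \emph{nontrivial} if it has at least two vertices. The orientation is known exactly when no nontrivial region remains.

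A \emph{module} of an orientation is a nonempty connected set $M$ whose vertices all have the same set of parents outside $M$.

\begin{lemma}\label{lem:folk}
Fix an orientation of $G$.
\begin{enumerate}
\item[(a)] $\des(v)$ is the component of $G-\pa(v)$ that contains $v$.
\item[(b)] No directed path leaves a module and returns to it. Substituting any orientation of a module $M$ for the given one yields an orientation of $G$, with the same parent sets outside $M$.
\item[(c)] The regions are the maximal modules disjoint from $I$. The consistent orientations are obtained by reorienting the regions independently. Hence a query in a region $X$ changes only $X$, and changes it as if $X$ were the whole graph.
\item[(d)] If $v$ is queried in a region $X$, then $X\setminus\des(v)$ is either empty or one of the new regions.
\end{enumerate}
\end{lemma}

We call $X\setminus\des(v)$ the \emph{upstream part} of the query. By (c), when we discuss queries in a region $X$ we may take parents and inner vertices relative to $X$. An inner vertex of a module is inner in $G$, so disjoint modules satisfy $\sum_j q(M_j)\le q(G)$.

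\paragraph{Policies}
A policy makes queries adaptively and then outputs an orientation. Its \emph{cost} is the maximum, over all orientations, of the expected number of queries. Let $\Det(G)$ and $\Rand(G)$ be the minimum costs of deterministic and of randomized policies that are always correct. Let $\Rand_{1/3}(G)$ be the minimum cost of a randomized policy that errs with probability at most $1/3$ on each orientation. Clearly $\Rand_{1/3}\le\Rand\le\Det$.

\section{A Lower Bound for Randomized Policies}\label{sec:lower}

The first query of a randomized policy is drawn from a distribution $\mu$ that does not depend on the truth. If the hard part of the problem lies in a module $M$, then this query is wasted with probability $1-\mu(M)$. Our lower bound applies this observation recursively.

Let $X$ be connected, let $v\in X$, and let $P$ be a clique of neighbors of $v$ in $X$. By Fact~\ref{fact}(a), some orientation of $X$ has $\pa(v)=P$. The regions of $X$ after this answer form a \emph{split} of $X$.

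\begin{definition}[Fractional search depth]\label{def:lambda}
Let $\cR$ be a family of connected vertex sets that contains all singletons. Put $\lambda_\cR(X)=0$ if $|X|=1$. For larger $X\in\cR$, let $\lambda_\cR(X)$ be the least $t\ge0$ for which there is a probability distribution $\mu$ on $X$ with the following property. For every split $Y_1,\dots,Y_k$ of $X$ whose parts all lie in $\cR$,
\begin{align}
t&\ge \lambda_\cR(Y_1)+\dots+\lambda_\cR(Y_k),\label{eq:sum}\\
t&\ge \lambda_\cR(U)+\mu(X\setminus U)\quad\text{if its upstream part $U$ is nonempty.}\label{eq:first}
\end{align}
Let $\mu_X$ be a distribution attaining the minimum. When $\cR$ consists of all connected sets we write $\lambda$, and $\lambda(G)$ is the sum of $\lambda$ over the components of $G$.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $R$ denote either $\Rand$ or $3\Rand_{1/3}$. Then $\lambda_\cR(X)\le R(X)$ for every $\cR$ and every $X\in\cR$. Moreover, $\max\{\lambda(G),\,q(G)/2\}\le R(G)$ for every chordal graph $G$.
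\end{theorem}

The proof uses two properties of $R$.

\begin{lemma}\label{lem:R}
Let $R$ be as in Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(a)] If $M_1,\dots,M_k$ are disjoint modules of an orientation of $G$, then $\sum_jR(M_j)\le R(G)$.
\item[(b)] If $X$ is connected and $|X|\ge2$, then $R(X)\ge1$. Further, there is a distribution $\mu$ on $X$ such that $R(M)+\mu(X\setminus M)\le R(X)$ for every module $M$ of every orientation of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a policy admissible if it meets the relevant error bound, and count each query as three in the bounded-error case. By Lemma~\ref{lem:folk}(b), fixing the answers outside a module turns an admissible policy for the whole graph into an admissible policy for the module.

(a) The admissible policies for $M_j$ form a polytope of distributions over finitely many decision trees. By the minimax theorem, there is a distribution on the orientations of $M_j$ under which each of them has expected cost at least $R(M_j)$. Reorient the modules independently according to these distributions. For each $j$, conditioning on the other modules shows that an admissible policy for $G$ spends at least $R(M_j)$ in expectation inside $M_j$.

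(b) Let $p$ be the probability that an optimal policy makes at least one query, and let $\mu$ be the conditional distribution of its first query. As $X$ has at least two orientations, the policy errs on one of them with probability at least $(1-p)/2$. So $p=1$ in the zero-error case and $p\ge1/3$ in the bounded-error case. In both cases $R(X)\ge1$, and the policy spends at least $\mu(X\setminus M)$ outside $M$, whatever the orientation. On some reorientation of $M$ it also spends at least $R(M)$ inside $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The parts of a split are disjoint modules. By Lemma~\ref{lem:R} and induction on $|X|$, the value $t=R(X)$ is feasible in Definition~\ref{def:lambda}. Applying Lemma~\ref{lem:R}(a) to the components of $G$ gives $\lambda(G)\le R(G)$. The edges in Fact~\ref{fact}(c) are disjoint modules, each with $R\ge1$, so $q(G)/2\le R(G)$.
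\end{proof}

\subsection{Tightness of the Lower Bound}

\begin{theorem}\label{thm:tight}
Every chordal graph satisfies $\Rand(G)\le16\lambda(G)+8q(G)$. Hence $\Rand(G)$, $\Rand_{1/3}(G)$ and $q(G)+\lambda(G)$ agree up to absolute constant factors.
\end{theorem}

We first isolate the queries that $q$ pays for. A query in a nontrivial region $X$ is \emph{plain} if its upstream part $U$ is nonempty and $q(U)=q(X)$. In that case all inner vertices of $X$ lie in $U$ and are inner there, and all the other new regions are singletons.

\begin{lemma}\label{lem:plain}
Any sequence of queries in nontrivial regions contains at most $2q(G)$ queries that are not plain.
\end{lemma}

\begin{proof}
Let $\psi=\sum(2q(X)-1)$, summed over the nontrivial regions. Then $0\le\psi\le2q(G)$, and plain queries do not change $\psi$. Any other query in $X$ lowers $\psi$ by at least one. This is clear if it leaves no nontrivial part or at least two. Suppose that it leaves exactly one, say $Y$. If $Y$ is the upstream part, then $q(Y)<q(X)$ by definition. Otherwise $Y$ misses the source of $X$, which is inner in $X$, and again $q(Y)<q(X)$.
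\end{proof}

Next we show how to remove a constant fraction of any given distribution. The following lemma is a variant of the separator theorem of~\cite{GRE}, and is proved in the appendix.

\begin{lemma}\label{lem:center}
Let $X$ be connected and chordal, and fix a probability distribution on its nonempty cliques (for instance, on its vertices). Call a set \emph{heavy} if the random clique meets it with probability more than $1/2$. In time polynomial in $|X|$ and the size of the distribution, one can find
\begin{enumerate}
\item[(a)] a nonempty clique $K$ such that no component of $X-K$ is heavy;
\item[(b)] a clique $K$ of size $\omega(X)$ such that no component $C$ of $X-K$ with $|N(C)|\ge\omega(X)-1$ is heavy.
\end{enumerate}
\end{lemma}

Given a nonempty clique $K$ of a connected graph $X$, give each $w\in X$ an \emph{anchor} in $K$ as follows. A vertex of $K$ is its own anchor. The vertices of a component $C$ of $X-K$ are anchored at one fixed vertex of $N(C)$.

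Fix an orientation and $v\in K$. The clique $\pa(v)$ meets at most one component of $X-K$. Denote that component by $C_v$, and let $C_v=\emptyset$ if there is none. Lemma~\ref{lem:folk}(a) gives:
\begin{equation}\label{eq:anchor}
\text{if $w\notin C_v$ and the anchor of $w$ is not in $\pa(v)$, then $w\in\des(v)$.}
\end{equation}
For a distribution $\mu$ on $X$, let $\hat\mu$ be the distribution of the anchor of a $\mu$-random vertex. Then
\begin{equation}\label{eq:mass}
\mu(X\setminus\des(v))\le\mu(C_v)+\hat\mu(K\cap\pa(v)).
\end{equation}
A \emph{pivot for $\mu$} is a vertex drawn from $\hat\mu$, where $K$ is chosen for $\mu$ by Lemma~\ref{lem:center}(a). It is \emph{good} if its upstream part has $\mu$-mass at most $3/4$.

\begin{lemma}\label{lem:pivot}
For every orientation, a pivot is good with probability at least $1/4$.
\end{lemma}

\begin{proof}
Take the shortest initial segment of $K$ with $\hat\mu$-mass at least $1/4$. Each $v$ in it has $\hat\mu(K\cap\pa(v))<1/4$ and $\mu(C_v)\le1/2$. Now apply~\eqref{eq:mass}.
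\end{proof}

Consequently, if a process can query at most $N$ good pivots, then it queries at most $4N$ pivots in expectation.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
While a nontrivial region $X$ exists, query a pivot for $\mu_X$. By~\eqref{eq:sum}, the sum of $\lambda$ over the regions never increases. By~\eqref{eq:first}, a good plain pivot lowers it by at least $1/4$. With Lemma~\ref{lem:plain}, there are at most $4\lambda(G)+2q(G)$ good pivots. This proves the inequality, and the rest follows from Theorem~\ref{thm:lower}.
\end{proof}

\subsection{A Polynomial-Time Policy}

\begin{theorem}\label{thm:alg}
There is a randomized policy that, given any chordal graph $G$, runs in expected polynomial time and always finds the true orientation. For every orientation, its expected number of queries is at most $176\,R(G)$, where $R$ is either $\Rand$ or $3\Rand_{1/3}$.
\end{theorem}

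The policy of Theorem~\ref{thm:tight} can reach exponentially many regions. We will confine it to a family $\cR$ of polynomial size.

For a region $X$ arising in a run, let $I_X$ be the set of queries made in regions that properly contain $X$. By Lemma~\ref{lem:folk}(c), $X$ is also a region for the query set $I_X$. Consider the vertices of $I_X$ that have a parent in $X$. The \emph{boundary} $B(X)$ consists of those that are not proper descendants of another such vertex. The policy can compute $B(X)$ by Lemma~\ref{lem:folk}(a).

\begin{lemma}\label{lem:boundary}
Let $X$ be a region, let $S$ be the set of its parents outside $X$, and let $\Gamma(S)$ be the set of vertices outside $S$ that are adjacent to all of $S$.
\begin{enumerate}
\item[(a)] $X$ is a component of $\Gamma(S)\setminus\bigcup_{b\in B(X)}\des(b)$.
\item[(b)] If querying $v\in X$ creates the region $Y$, then $B(Y)\subseteq B(X)\cup\{v\}$.
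\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:folk}(b), $X$ is disjoint from $\des(b)$ for every $b\in B(X)$.

(a) Let $X'$ be the component containing $X$, and let $x$ be the source of $X$. Since $\pa(x)=S$, we have $X'\subseteq\des(x)$. Suppose that $X'\ne X$, and let $z$ be the first vertex of $X'\setminus X$ in a topological ordering. Then $S\subseteq\pa(z)$. As a proper descendant of $x$, the vertex $z$ also has a parent outside $S$. Every such parent is in $\Gamma(S)$, because $\pa(z)$ is a clique, and is in no $\des(b)$, because $z$ is in none. So it lies in $X'$, and hence in $X$. Thus $X\cup\{z\}$ is a module. Also $z\notin I_X$, since otherwise $z$ would lie in $\des(b)$ for some $b\in B(X)$. This contradicts the maximality of $X$.

(b) Let $b'\in B(Y)\setminus\{v\}$ have a parent $y\in Y$. Then $b'\in\des(b)$ for some $b\in B(X)$. The vertex $y$ lies outside $\des(b)$ and has a neighbor in it, so $y\in\pa(b)$. The definition of $B(Y)$ now forces $b'=b$.
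\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Put $q=q(G)$ and $\ell=\log_2n$.

\emph{Stage 1: shrinking the cliques.} Call a region $X$ large if $q(X)>\ell$. While a large region exists, query a pivot for the uniform distribution on it.

The large regions occurring in a run are pairwise nested or disjoint. The minimal ones are disjoint modules, so there are at most $q/\ell$ of them. The regions containing a given minimal one form a chain. Each good plain pivot along this chain multiplies the size by at most $3/4$. Hence there are at most $2q+(q/\ell)\log_{4/3}n\le4.5q$ good pivots, and Stage~1 makes at most $18q$ queries in expectation.

\emph{Stage 2: the linear program.} Treat each remaining nontrivial region $H$ as a fresh instance, with empty boundary. Since $\omega(H)\le\ell+1$, a vertex has at most $\ell$ parents in $H$. A nonempty clique consists of its last vertex and some parents of that vertex, so $H$ has at most $n^2+1$ cliques.

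Let $\cR$ consist of the singletons and the components of all sets $\Gamma(S)\setminus(C_1\cup\dots\cup C_j)$ in $H$. Here $j\le4$, the set $S$ is a clique, and each $C_i$ is a component of $H-P_i$ for a clique $P_i$. This family has polynomial size. By Lemmas~\ref{lem:folk}(a) and~\ref{lem:boundary}(a), it contains every region whose boundary has size at most $4$.

Each member of $\cR$ has polynomially many splits, and \eqref{eq:sum} and \eqref{eq:first} are jointly linear in the values and the distributions. By induction, $\lambda_\cR$ is their pointwise least nonnegative solution. So one linear program, minimizing the sum of all values, yields all $\lambda_\cR(X)$ and $\mu_X$.

\emph{Stage 2: the queries.} In a nontrivial region $X$ with $|B(X)|\le2$, query a pivot for $\mu_X$. The new regions have boundaries of size at most $3$. Each nontrivial one with a boundary of size $3$ is then \emph{trimmed}, as follows.

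Let $B(X)=\{b_1,b_2,b_3\}$ and $Q_i=\pa(b_i)\cap X$. Lemma~\ref{lem:center}(a) gives a clique $K$ such that each component of $X-K$ meets $Q_i$ for at most one index $i$. As long as some nontrivial region $Y\subseteq X$ has at least two of the $b_i$ in its boundary, perform a \emph{round} in $Y$:
\begin{enumerate}
\item For each $b_i\in B(Y)$, choose $p_i\in Q_i\cap Y$. Each component of $Y-K$ contains $p_i$ for at most one $i$, so $K\cap Y\ne\emptyset$.
\item Query the anchors of the $p_i$, taken in $Y$ with respect to $K\cap Y$, one after another. Skip those that are no longer in the upstream part, and stop if a query is not plain.
\end{enumerate}
All these queries lie in the clique $K$, and a boundary contains at most one vertex of a clique. By Lemma~\ref{lem:boundary}(b), boundaries have size at most $4$ during trimming, and those of nontrivial regions have size at most $2$ afterwards. So every region of Stage~2 lies in $\cR$.

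\emph{Counting.} As in Theorem~\ref{thm:tight}, the number $M$ of pivots queried in $H$ has expectation at most $16\lambda_\cR(H)+8q(H)$. At most $2q(H)$ rounds contain a query that is not plain.

Consider any other round, and let $v$ be its earliest anchor. The round leaves the single nontrivial region $U=Y\setminus\des(v)$. By~\eqref{eq:anchor}, all but at most one of the $p_i$ lie in $\des(v)$. The corresponding $b_i$ are proper descendants of $v$, which has a parent in $U$, so they are not in $B(U)$. Hence $|B(U)|\le2$, and the next query in $U$ is a pivot. There are therefore at most $M$ such rounds.

A round makes at most three queries. So Stage~2 makes at most $4M+6q(H)$ queries in $H$, which is at most $64\lambda_\cR(H)+38q(H)$ in expectation. The sets $H$ are disjoint modules. By Theorem~\ref{thm:lower} and Lemma~\ref{lem:R}(a), the two stages together make at most $64R(G)+56q\le176R(G)$ queries in expectation.
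\end{proof}

\subsection{Comparison with Known Bounds}

The lower bounds of~\cite{Squires,PSS} and the verification number of~\cite{CSB} apply even to an experimenter who knows the answer. They are therefore at most $q$. On a path, $q=1$ while $\Rand=\Theta(\log n)$. Theorem~\ref{thm:tight} says that $\lambda$ accounts for every such gap.

Squires et al.~\cite{Squires} judge a policy by its \emph{competitive ratio} on an MEC. This is the maximum, over the DAGs in the class, of its expected number of queries divided by the verification number. All verification numbers in the class lie in $[q/2,q]$ by~\cite{PSS}. So, on every MEC, the policy of Theorem~\ref{thm:alg} also has a competitive ratio within a constant factor of the best possible for that MEC.

\section{Deterministic versus Randomized Policies}\label{sec:power}

\begin{theorem}\label{thm:power}
Let $n\ge3$ and $\omega\ge2$. Over chordal graphs with at least one edge, at most $n$ vertices and clique number at most $\omega$, the maximum of $\Det(G)/\Rand(G)$ is
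\[
\Theta\Bigl(\min\Bigl\{\omega,\sqrt{\log n/\log\log n}\Bigr\}\Bigr).
\]
The same holds with $\Rand_{1/3}$ in place of $\Rand$.
\end{theorem}

\subsection{Examples where Randomization is Significantly Better}

\begin{theorem}\label{thm:example}
For every $m\ge2$ there is a connected chordal graph $G_m$ with $m^{O(m^2)}$ vertices, $\omega(G_m)=m$ and $q(G_m)=m-1$, such that $\Det(G_m)\ge m^2$ and $\Rand(G_m)\le11m$.
\end{theorem}

\begin{proof}
\emph{Construction.} A \emph{word} is a string of length at most $2m^2$ over the colors $1,\dots,m$ that follows this pattern: $m$ \emph{free} letters, which are arbitrary, then the letters $1,2,\dots,m$, then $m$ free letters again, and so on. A word of full length has $m^2$ free letters. Any $2m$ consecutive letters include every color. The words form a rooted tree under extension.

Each word $w$ gets a clique $K_w$ with one vertex of each color. Start with such a clique for the empty word. For a word $wc$, add a new vertex of color $c$ and join it to the $m-1$ vertices of $K_w$ that have other colors. These $m$ vertices form $K_{wc}$. The resulting graph $G_m$ is chordal, its maximal cliques are the $K_w$, and its size, $\omega$ and $q$ are as claimed. The words whose cliques contain a given vertex form a subtree.

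By Fact~\ref{fact}, every orientation has an ancestral clique $K_\rho$, and every $K_\rho$ can be ancestral with any internal order. We claim that if $K_\rho$ is ancestral, then
\begin{equation}\label{eq:fam}
\fam(v)=K_u\quad\text{for $v\notin K_\rho$, where $u$ is the word nearest to $\rho$ with $v\in K_u$.}
\end{equation}
To see this, grow a subtree of words outward from $\rho$, keeping the union of its cliques ancestral. Adding a word $u$ brings in one new vertex $v$. The other $m-1$ vertices of $K_u$ are already in the ancestral set, so they are parents of $v$. There are no further parents, since $\omega=m$.

\emph{Deterministic policies.} An adversary keeps a word $w$, initially empty, such that no queried vertex lies in $K_w$ or in the clique of an extension of $w$. By~\eqref{eq:fam}, all orientations in which one of these cliques is ancestral give the same answers to the queries so far. These are the answers that the adversary gives.

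When $v$ is queried, the adversary first extends $w$ through any prescribed letters, and then chooses one free letter. If $v\in K_w$, it chooses the color of $v$. Otherwise $v$ occurs in the subtree of at most one child of $w$, and it chooses a different child. The invariant is preserved. This can continue for $m^2$ queries, and the order inside $K_w$ remains undetermined throughout. So $\Det(G_m)\ge m^2$.

\emph{A randomized policy.} Start with $w$ empty. Repeatedly query a uniformly random unqueried vertex $v\in K_w$, and let $c$ be its color. If $\fam(v)=K_u$ for a word $u$ such that $uc$ is also a word, call the query a \emph{success} and replace $w$ by $uc$. Stop when all of $K_w$ has been queried.

Fix the orientation, and let $\rho$ be a longest word such that $K_\rho$ is ancestral. We show by induction that $w$ is always a prefix of $\rho$, and that a query succeeds exactly when $v\notin K_\rho$.

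If $v\notin K_\rho$, then by~\eqref{eq:fam} the query succeeds, and $w$ advances along $\rho$ through the next occurrence of $c$. If $v\in K_\rho$, then $\fam(v)\subseteq K_\rho$. A success would mean that $v$ is last in $K_\rho$ and that $\rho c$ is a word. But then $K_{\rho c}$ is ancestral by~\eqref{eq:fam}, contrary to the choice of $\rho$. So the policy stops with $K_w=K_\rho$. The answers in $K_\rho$ and~\eqref{eq:fam} then determine the orientation.

While $|\rho|-|w|\ge2m$, the clique $K_w$ is disjoint from $K_\rho$, so none of its vertices has been queried and $c$ is uniform. With probability at least $1/2$, the color $c$ is absent from the next $\lfloor m/2\rfloor$ letters of $\rho$, and $w$ grows by more than $m/2$. This can happen at most $4m$ times, so this part of the run takes at most $8m$ queries in expectation. Afterwards there are at most $2m$ successes and $m$ other queries.
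\end{proof}

\subsection{A Matching Upper Bound}

\begin{theorem}\label{thm:derand}
Let $G$ be chordal, with $\lambda=\lambda(G)$ and $q=q(G)$. For every integer $\Delta\ge2$,
\[
\Det(G)\le(4\lambda+2q)\,\omega(G)
\qquad\text{and}\qquad
\Det(G)\le(4\lambda+2q)(9\Delta+3)+\frac{q\ln n}{\Delta\ln\Delta}.
\]
\end{theorem}

We replace each random pivot by a sequence of queries in one clique. In $G_m$, the adversary prolongs such a sequence by choosing among many branches at every step. We show that some branching of this kind is necessary, so that a graph on $n$ vertices cannot support it for long.

For a clique $P$ of $X$, a component $C$ of $X-P$ is \emph{full} if $N(C)=P$. For $v\notin P$, let $F(v,P)$ be the union of the full components that do not contain $v$.

\begin{lemma}\label{lem:tournament}
Let $W$ be a clique of $X$ with nonnegative weights $\hat\mu$, and let $\eta>0$. For $v\in W$, let $Z(v)$ be the union of the sets $F(v,P)$ over all cliques $P\subseteq N(v)$ with $\hat\mu(W\setminus P)\le\eta$. Then every vertex $z$ satisfies $\hat\mu\{v\in W:z\in Z(v)\}\le2\eta$.
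\end{lemma}

\begin{proof}
Let $E$ be the set in question. For each $v\in E$, choose a clique $P_v$ witnessing $z\in Z(v)$. We claim that no $v,v'\in E$ satisfy both $v'\in P_v$ and $v\in P_{v'}$.

Suppose otherwise, and let $C'$ be the full component of $X-P_{v'}$ that contains $z$. Since $v\in N(C')$, there is a path from $z$ to $v$ whose other vertices lie in $C'$. This path contains a vertex $p\in P_v$, and $p\in C'$ because $v\notin P_v$. Now $v'$ equals $p$ or is adjacent to it, so $v'\in C'\cup P_{v'}$. This is impossible.

It follows that $\hat\mu(E)^2\le2\sum_{v\in E}\hat\mu(v)\,\hat\mu(E\setminus P_v)\le2\eta\,\hat\mu(E)$.
\end{proof}

We measure the remaining room for branching at every level of connectivity. An \emph{$i$-chain} is a sequence of cliques of size at least $i$ in which consecutive cliques share at least $i$ vertices. Two cliques are \emph{$i$-linked} if an $i$-chain joins them. If $C$ is a component of $X-P$, then
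\begin{equation}\label{eq:link}
\text{if a clique meeting $C$ is $i$-linked to a clique missing $C$, then $|N(C)|\ge i$.}
\end{equation}
Indeed, the chain has two consecutive cliques of which exactly one meets $C$, and their intersection lies in $N(C)$.

\begin{lemma}\label{lem:levels}
Fix an orientation of $X$, a clique $K$, and $1\le i<|K|$. There is an inner vertex $u$ such that $\fam(u)$ has size $i$ and is $i$-linked to $K$.
\end{lemma}

\begin{proof}
Consider the vertices whose families have size more than $i$ and are $i$-linked to $K$. The last vertex of $K$ is one of them. Let $w$ be the first of them in a topological ordering, and let $u$ be its last parent. Then $\pa(w)\subseteq\fam(u)$, so $\fam(u)$ is $i$-linked to $K$. By the choice of $w$, we have $|\fam(u)|=i$ and $\fam(u)=\pa(w)$. Thus $u$ is inner.
\end{proof}

Fix the true orientation. Let $u$ be an inner vertex of a region $X$, and let $i$ be the size of its family in $X$. Let $\tau(u)\ge1$ be the number of vertices outside $\fam(u)$ that lie in cliques $i$-linked to $\fam(u)$ within $X$. Define
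\[
\Phi=\sum_{\text{regions }X}\ \sum_{u\text{ inner in }X}\ln\tau(u),\qquad\text{so that}\qquad0\le\Phi\le q\ln n.
\]
No term of $\Phi$ ever increases, and no new term appears. Indeed, let $Y\subseteq X$ be a later region, and let $S$ be the set of its parents in $X\setminus Y$. Adding $S$ to each clique of an $i$-chain in $Y$ gives an $(i+|S|)$-chain in $X$.

\begin{proof}[Proof of Theorem~\ref{thm:derand}]
\emph{The policy.} It runs in phases. A phase starts in a nontrivial region $X$, and all notation below is relative to $X$. Put $\omega=\omega(X)$, $\mu=\mu_X$ and $\eta=1/(8\Delta)$. Choose $K$ for $\mu$ by Lemma~\ref{lem:center}(b), and let $\hat\mu$ be the anchor distribution. Let $T_i$ be the union of the cliques $i$-linked to $K$, and put
\[
\sigma(A)=\sum_{i=\max\{1,\,\omega-\Delta\}}^{\omega-1}\frac{|T_i\cap A|}{|T_i|-i}.
\]
Start with $W_0=K$ and $A_0=X\setminus K$, so that $\sigma(A_0)\le\Delta$.

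In step $s=1,2,\dots$, define the sets $Z(v)$ of Lemma~\ref{lem:tournament} for the clique $W_{s-1}$. Query a vertex $v_s\in W_{s-1}$ that minimizes $\sigma(A_{s-1}\cap Z(v_s))$. Set
\[
P_s=\pa(v_s),\qquad W_s=K\cap P_s,\qquad A_s=A_{s-1}\cap F(v_s,P_s).
\]
The phase ends if the query is not plain, or if $\hat\mu(W_s)\le1/4$.

Let $h$ be the number of plain queries in the phase, so that it makes at most $h+1$ queries. Each $v_s$ is a parent of $v_{s-1}$. So for $h\ge1$, the region left by the plain queries is $Y=X\setminus\des(v_h)$.

\emph{The clique $P_h$ is $(\omega-1)$-linked to $K$.} For $1\le i<\omega$, let $u_i$ be the inner vertex given by Lemma~\ref{lem:levels}. As the queries are plain, every $u_i$ is an inner vertex of the ancestral set $Y$. An $(\omega-1)$-chain joins $K$, which meets $\des(v_h)$, to $\fam(u_{\omega-1})$, which does not. So two consecutive cliques of this chain have their intersection inside $P_h$. Since $|P_h|\le\omega-1$, that intersection equals $P_h$.

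\emph{The number of phases.} By the last paragraph and~\eqref{eq:link}, a component $C$ of $X-K$ that meets $P_h$ has $|N(C)|\ge\omega-1$, and hence $\mu(C)\le1/2$. If all queries of the phase are plain, then~\eqref{eq:mass} gives $\mu(Y)\le3/4$. As $Y$ is the upstream part of a split of $X$, inequality~\eqref{eq:first} gives $\lambda(Y)\le\lambda(X)-1/4$. With~\eqref{eq:sum} and Lemma~\ref{lem:plain}, there are at most $4\lambda+2q$ phases. Each queries distinct vertices of one clique, which proves the first bound.

For the second bound it suffices to show that a phase with $h>9\Delta+2$ lowers $\Phi$ by at least $(h-9\Delta-2)\Delta\ln\Delta$. In such a phase $\omega\ge h>\Delta$. Put $t=h-\Delta$.

\emph{The set $A_t$ is small.} By Lemma~\ref{lem:tournament},
\[
\sum_{v\in W_{s-1}}\hat\mu(v)\,\sigma(A_{s-1}\cap Z(v))\le2\eta\,\sigma(A_{s-1}).
\]
Since $\hat\mu(W_{s-1})>1/4$, the choice of $v_s$ gives $\sigma(A_{s-1}\cap Z(v_s))\le\sigma(A_{s-1})/\Delta$. At most $8\Delta$ steps have $\hat\mu(W_{s-1}\setminus P_s)>\eta$. In every other step, $A_s\subseteq A_{s-1}\cap Z(v_s)$. Therefore
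\begin{equation}\label{eq:small}
\sigma(A_t)\le\Delta^{1-(t-8\Delta)}=\Delta^{9\Delta+1-h}.
\end{equation}

\emph{For $\omega-\Delta\le i<\omega$ we have $T_i\cap Y\subseteq P_h\cup A_t$.} Let $z\in(T_i\cap Y)\setminus P_h$. Then $z$ is not in $\des(v_h)$ and has no neighbor there. In particular $z\in A_0$.

Fix $s\le t$. Since $\des(v_s)\subseteq\des(v_h)$, the vertex $z$ lies in a component $C\ne\des(v_s)$ of $X-P_s$. This component misses $K$, because $K\subseteq\des(v_s)\cup P_s$. We must show that $C$ is full.

Suppose that it is not. Then $|N(C)|<\omega-1$, so $C$ misses $P_h$ by~\eqref{eq:link}. Thus $C$ lies in a component of $X-P_h$ other than $\des(v_h)$. Each vertex of $N(C)\subseteq P_s$ has a neighbor in $C$ and is adjacent to $v_s\in\des(v_h)$, so it lies in $P_h$. The vertices $v_{s+1},\dots,v_h$ lie in $P_s\setminus P_h$. Hence
\[
|N(C)|\le|P_s\cap P_h|\le\omega-1-(h-s)<i.
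\]
But $z\in C$ belongs to a clique $i$-linked to $K$, contradicting~\eqref{eq:link}.

\emph{The drop in $\Phi$.} Let $\omega-\Delta\le i<\omega$. Before the phase, $\tau(u_i)=|T_i|-i$. Since $u_{\omega-1}$ is inner in $Y$, the set $T_i\cap Y$ contains a clique of size $\omega$. So $|T_i\cap A_t|\ge1$. After the $h$ plain queries,
\[
\tau(u_i)\le|T_i\cap Y|-i\le(\omega-1-i)+|T_i\cap A_t|\le\Delta\,|T_i\cap A_t|.
\]
By~\eqref{eq:small}, the value $\tau(u_i)$ has been multiplied by at most $\Delta^{9\Delta+2-h}$. This holds for $\Delta$ distinct vertices $u_i$, which gives the required drop.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
For the upper bound, apply Theorem~\ref{thm:derand} with $\Delta=\max\{2,\lceil\sqrt{\ln n/\ln\ln n}\,\rceil\}$. By Theorem~\ref{thm:lower}, both $\lambda$ and $q$ are $O(\Rand_{1/3})$.

For the lower bound, take the largest $m\le\omega$ for which $G_m$ has at most $n$ vertices. Then $m=\Omega(\min\{\omega,\sqrt{\log n/\log\log n}\})$, and the ratio for $G_m$ is at least $m/11$. If there is no such $m$, then $n$ is bounded and the trivial ratio $1$ suffices.
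\end{proof}

\section{Conclusion}

The cost of learning a causal DAG by single-node interventions is, up to a constant factor, the sum of two terms. One is the universal lower bound of~\cite{PSS}, which is the price of verification. The other is the fractional search depth, which is the price of search. A polynomial-time randomized policy attains this cost on every MEC. Deterministic policies can be worse by a factor $\Theta(\sqrt{\log n/\log\log n})$, and by no more.

Several questions remain. We have not optimized the constant in Theorem~\ref{thm:alg}, and we do not know whether it can be brought arbitrarily close to $1$ in polynomial time. Our policy is efficient on every MEC, but our linear program estimates the number $\Rand(G)$ in polynomial time, before any experiment, only when $\omega=O(\log n)$. Theorem~\ref{thm:derand} bounds the number of interventions, not the time needed to choose them. Finally, our arguments use the fact that all interventions cost the same, and they do not settle the case of arbitrary node costs studied in~\cite{CS}.

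\appendix

\section{Omitted Proofs of Standard Facts}

\subsection{Proof of Lemma~\ref{lem:folk}}

(a) Directed paths from $v$ avoid $\pa(v)$. Conversely, a shortest path from $v$ in $G-\pa(v)$ is induced, and its first edge points away from $v$. As there are no v-structures, so do all its edges. In particular, an orientation of a connected graph has a unique source.

(b) Let $S$ be the set of parents of $M$ outside $M$. A directed path that leaves $M$ at $x$ can return only through some $s\in S$, and then $s\to x$ closes a cycle. The part of such a path outside $M$ is unaffected by the substitution, so the new graph is acyclic. Each new parent set is a clique, since $S$ is a clique that is completely joined to $M$.

(c) Suppose that $a\to b$ and $b-c$ in the $I$-essential graph. Then $a$ and $c$ are adjacent, and the chain graph property forces $a\to c$. So chain components are modules. Queried vertices are singleton chain components. Conversely, let $M$ be a module disjoint from $I$. By (b) and Fact~\ref{fact}(a), each of its edges can be directed either way without changing any answer. So $M$ lies in one region. Every consistent orientation agrees with the true one on the edges outside the regions. By (b), every choice of orientations inside the regions is consistent.

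(d) The set $U=X\setminus\des(v)$ is ancestral in $X$. If it is nonempty, each of its vertices is reached from the source of $X$ within $U$, so $U$ is a module. By (a), the answer determines $\des(v)$, and hence the directions of all edges between $U$ and $\des(v)$. So $U$ is a region. \qed

\subsection{Proof of Lemma~\ref{lem:center}}

Let $K$ be a clique and $C$ a component of $X-K$. Some $x\in C$ is adjacent to all of $N(C)$. To see this, take an orientation in which $K$ is ancestral, and let $x$ be the first vertex of $C$ in a topological ordering. Then $\pa(x)\subseteq K$, so $C\subseteq\des(x)$. A vertex of $N(C)\setminus\pa(x)$ would be a descendant of $x$ in $K$, which is impossible.

Start with a maximum clique $K$. While $X-K$ has a heavy component $C$, replace $K$ by $K'=N(C)\cup\{x\}$. For (b), do this only while $|N(C)|\ge\omega(X)-1$, so that $K'$ is again a maximum clique.

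A component of $X-K'$ is either a proper subset of $C$, or has no vertex in $C\cup N(C)$. In the second case no clique meets both it and $C$, so it is not heavy. The heavy component therefore shrinks at every step, and the process stops within $|X|$ steps. \qed

\end{document}
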